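\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\kl}{\mathrm{d_{KL}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

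\title{The optimal sample complexity of learning Gaussians\\ with imperfect advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many samples are needed to learn a $d$-dimensional Gaussian $N(\mu,\Sigma)$ to total variation distance $\eps$ with advice of unknown quality. Suppose the advice $\wt\Sigma$ satisfies $\|\wt\Sigma^{-1/2}\Sigma\wt\Sigma^{-1/2}-I\|_1\le\eps d^{1-\beta}$ in the entrywise $\ell_1$ norm, for a fixed $\beta\in(0,1)$. Bhattacharyya, Choo, George John and Gouleakis gave the upper bound $\wt\cO(d^{2-\beta}/\eps^2)$. We show that the answer is
\[
\Theta\!\left(\frac{d+d^{2-2\beta}\log d}{\eps^2}\right)\ \text{ if }\Sigma\succeq\wt\Sigma/2,
\qquad\text{and}\qquad
\Theta\!\left(\frac{d+d^{2-2\beta}\log d}{\eps^2}+\frac{d^{2-\beta}}{\eps}\right)\ \text{ in general.}
\]
One polynomial-time algorithm attains both bounds without knowing $\beta$. Its dependence on the failure probability and on the smallest eigenvalue of $\wt\Sigma^{-1}\Sigma$ is also optimal. We obtain tight bounds as well for advice on the mean, and for advice error measured in $\ell_q$ for every $0<q<2$.
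\end{abstract}

\section{Introduction}

A distribution learner seldom starts from nothing. A model fitted to older or related data is often at hand, and one hopes that a good model saves samples while a bad one does no harm. Guarantees of this kind are the subject of \emph{algorithms with predictions}; see e.g.\ \cite{PSK18}. Bhattacharyya, Choo, George John and Gouleakis brought this framework to distribution learning, first for Gaussians \cite{BCGG25a} and then for product distributions \cite{BCGG25b}.

Without advice, learning $N(\mu,I)$ to total variation (TV) distance $\eps$ takes $\wt\Theta(d/\eps^2)$ samples, and learning $N(\mu,\Sigma)$ takes $\wt\Theta(d^2/\eps^2)$ \cite{ABH20}. With advice $\wt\mu$ or $\wt\Sigma$, the best bounds we know of are those of \cite{BCGG25a}.\footnote{We quote the arXiv version of November 2024. The abstract of the conference version states the same covariance bound.} Each has a parameter $\eta$ that must be chosen in advance.
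\begin{enumerate}
\item If $\Sigma=I$, $\Delta=\|\mu-\wt\mu\|_1$ and $\eta\in[0,\frac14]$, then $\wt\cO\big(\eps^{-2}(d^{1-\eta}+\min\{d,\,d^{4\eta}\Delta^2/\eps^2\})\big)$ samples suffice.
\item If $\Delta=\|\wt\Sigma^{-1/2}\Sigma\wt\Sigma^{-1/2}-I\|_1$ and $\eta\in[0,1]$, then $\wt\cO\big(\eps^{-2}(d^{2-\eta}+\min\{d^2,\,d^{\eta}\Delta^2/\eps^2\})\big)$ samples suffice.
\end{enumerate}
Their lower bounds are $\wt\Omega(\eps^{-2}\min\{D,\Delta^2/\eps^2\})$, with $D=d$ and $D=d^2$ respectively. These results locate the point at which advice starts to help, but leave polynomial gaps for better advice. We close the gaps.

\begin{quote}
\textbf{\textsc{The value of advice}}: A learner receives advice, draws samples until it decides to stop, and must be $\eps$-accurate with probability $1-\delta$ however bad the advice is. How early can it stop, as a function of the advice error?
\end{quote}

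The closest statistical work concerns a fixed sample size. Minimax rates for a Gaussian mean in an $\ell_q$ ball are due to \cite{DJ94}. Thresholding of sparse covariance matrices is studied in \cite{BL08,CZ12}, and \cite{RT12} treats entrywise $\ell_q$ balls in Frobenius norm. The Frobenius norm controls TV distance only when the eigenvalues are bounded away from zero. We will see that the answer changes without this assumption.

\subsection{Our main results}

Put $L=\log(e/\delta)$, and define
\[
\nu(D)=\sqrt{DL}+L,
\qquad
\Phi(s,m)=\begin{cases}s\log(em/s)&\text{if }0<s\le m,\\ \min\{s,m\}&\text{otherwise.}\end{cases}
\]
In units of $\eps^{-2}$ samples, $\nu(D)$ is the cost of checking $D$ parameters, and $\Phi(s,m)$ is the cost of correcting $s$ out of $m$. For a vector or matrix $x$, let $s_\eps(x)$ be the least number of entries whose removal leaves Euclidean norm at most $\eps/200$. Then $s_\eps(x)\le\|x\|_0$, and Lemma~\ref{lem:norms} gives
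\begin{equation}\label{eq:lq}
s_\eps(x)\le(200\|x\|_q/\eps)^{p}\quad\text{for }0<q<2,\qquad\text{where throughout } p=\frac{2q}{2-q}.
\end{equation}

Our algorithms take only $\eps,\delta\in(0,1)$ and the advice as input. They never draw more than $\cO((D+L)/\eps^2)$ samples.

\begin{restatable}{theorem}{thmmean}\label{thm:mean}
Given $\wt\mu$ and sample access to $N(\mu,I)$, a polynomial-time algorithm outputs $\wh\mu$ such that $\tv(N(\mu,I),N(\wh\mu,I))\le\eps$ with probability at least $1-\delta$. Both with that probability and in expectation, its number of samples is
\[
\cO\Big(\eps^{-2}\big[\nu(d)+\Phi(s_\eps(\mu-\wt\mu),d)\big]\Big).
\]
\end{restatable}

For positive definite $\Sigma$ and $\wt\Sigma$, let $E=\wt\Sigma^{-1/2}\Sigma\wt\Sigma^{-1/2}-I$. Let $\gamma$ be the smallest eigenvalue of $I+E$, let $r$ be the number of its eigenvalues below $1/2$, and let $h$ be the number of its diagonal entries above $2$. The following is our main theorem.

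\begin{restatable}{theorem}{thmcov}\label{thm:cov}
Given $\wt\Sigma$ and sample access to $N(\mu,\Sigma)$, a polynomial-time algorithm outputs $\wh\mu,\wh\Sigma$ such that $\tv(N(\mu,\Sigma),N(\wh\mu,\wh\Sigma))\le\eps$ with probability at least $1-\delta$. Both with that probability and in expectation, its number of samples is $\cO(n^*)$, where $\Delta=\|E\|_1$ and
\[
n^*=n^*(\Delta,\gamma,r)=\frac1{\eps^2}\left[\nu(d^2)+\Phi\Big(\frac{\Delta^2}{\eps^2},\,d^2\Big)+\Phi\Big(\frac{\Delta^2}{\gamma\eps^2},\,rd\Big)\right].
\]
\end{restatable}

We always have $r\le\min\{d,2\Delta\}$, so the third term in the bracket is at most $2\Delta d$ however small $\gamma$ is. It vanishes when $\Sigma\succeq\wt\Sigma/2$. A second algorithm handles other measures of advice error.

\begin{restatable}{theorem}{thmsparse}\label{thm:sparse}
In the setting of Theorem~\ref{thm:cov}, there is a polynomial-time algorithm with the same accuracy and success probability whose expected number of samples is
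\[
\cO\Big(\eps^{-2}\big[\nu(d^2)+\Phi(s_\eps(E),d^2)+(r+h)d\big]\Big).
\]
For every $q\in(0,2)$ and $\Delta\ge\|E\|_q$, this is $\cO_q(n_q^*(\Delta))$, where
\[
n_q^*(\Delta)=\eps^{-2}\big[\nu(d^2)+\Phi((\Delta/\eps)^{p},d^2)+d\min\{d,\Delta^q\}\big].
\]
\end{restatable}

Table~\ref{tab:compare} compares these bounds with \cite{BCGG25a}. For covariances, the best choice of $\eta$ in item 2 gives $\wt\cO(d/\eps^2+\min\{d^2/\eps^2,\Delta d/\eps^3\})$, and this choice depends on $\Delta$. Theorem~\ref{thm:cov} is never worse, because $\Phi(s,m)\le\min\{m,2\sqrt{sm}\}$. Theorem~\ref{thm:mean} also supplies the $\ell_0$ guarantee that \cite[Section 6]{BCGG25a} asks for on the basis of experiments.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Advice error & \cite{BCGG25a}, best $\eta$ & This paper\\
\midrule
$\|\mu-\wt\mu\|_1\le\eps d^{(1-\beta)/2}$, $\Sigma=I$ & $\wt\cO(d^{1-\beta/5})$ & $\Theta(\sqrt d+d^{1-\beta}\log d)$\\
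$\|E\|_1\le\eps d^{1-\beta}$, $\Sigma\succeq\wt\Sigma/2$ & $\wt\cO(d^{2-\beta})$ & $\Theta(d+d^{2-2\beta}\log d)$\\
$\|E\|_1\le\eps d^{1-\beta}$ & $\wt\cO(d^{2-\beta})$ & $\Theta(d+d^{2-2\beta}\log d+\eps d^{2-\beta})$\\
\bottomrule
\end{tabular}
\caption{Sample complexity in units of $\eps^{-2}$, for fixed $\delta$ and fixed $\beta\in(0,1)$.}
\label{tab:compare}
\end{table}

We prove matching lower bounds. A \emph{learner} for a class of distributions is a sequential, possibly randomized, algorithm that is $\eps$-accurate in TV with probability at least $1-\delta$ on every member. Its \emph{cost} on a distribution is the least $n$ such that it stops within $n$ samples with probability at least $0.9$. By Markov's inequality, the cost is at most ten times the expected number of samples. In the next two theorems the advice is arbitrary, $\delta\le0.1$, and $\eps\le\eps_0$ for an absolute constant $\eps_0>0$.

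\begin{theorem}\label{thm:lbmean}
Fix a learner for $\{N(\mu,I):\mu\in\R^d\}$. For every integer $0\le s\le d$, it has cost $\Omega(\eps^{-2}[\nu(d)+\Phi(s,d)])$ for some $\mu$ with $\|\mu-\wt\mu\|_0\le s$. For every $q\in(0,2)$ and $\Delta\ge0$, it has cost $\Omega_q(\eps^{-2}[\nu(d)+\Phi((\Delta/\eps)^p,d)])$ for some $\mu$ with $\|\mu-\wt\mu\|_q\le\Delta$.
\end{theorem}

\begin{theorem}\label{thm:lbcov}
Fix $d\ge2$, $\Delta\ge0$ and a learner for $\{N(0,\Sigma):\Sigma\succ0\}$.
\begin{enumerate}
\item[(a)] For every $\gamma_0\in(0,\frac12]$ and integer $0\le r_0\le\min\{d,2\Delta\}$, it has cost $\Omega(n^*(\Delta,\gamma_0,r_0))$ for some $\Sigma$ with $\|E\|_1\le\Delta$, $\gamma\ge\gamma_0$ and $r\le r_0$.
\item[(b)] For every $q\in(0,2)$, it has cost $\Omega_q(n_q^*(\Delta))$ for some $\Sigma$ with $\|E\|_q\le\Delta$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:cov} is tight in $d,\eps,\delta,\Delta,\gamma$ and $r$ simultaneously, including logarithmic factors. We do not claim that Theorem~\ref{thm:sparse} is optimal at the endpoint $q=0$.

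\subsection{Technical overview}

The algorithms of \cite{BCGG25a} first estimate the $\ell_1$ error of the advice and then optimize over an $\ell_1$ ball. The first step loses polynomial factors, and we omit it. We guess a sample budget, compute a candidate with that budget, and test \emph{the candidate}. After a rejection we double the budget. Stopping rules of this type were used for compressed sensing in \cite{MSW10} and for low-rank matrix recovery in \cite{CEGN15}.

The error of a candidate mean $a$ is $\err(a)=\|\mu-a\|_2$. The error of a candidate covariance $A$ is $\err(A)=\|A^{-1/2}\Sigma A^{-1/2}-I\|_F$, or $\infty$ if $A$ is not positive definite.

\begin{restatable}[Tolerant tester]{lemma}{lemtester}\label{lem:tester}
Suppose the samples come from $N(\mu,I)$ and $D=d$, or from $N(0,\Sigma)$ and $D=d^2$. Let $\alpha\in(0,1]$ and $t\ge1$. There is a test that uses $\cO((\sqrt{Dt}+t)/\alpha^2)$ samples and, with probability at least $1-e^{-t}$, accepts a given candidate if $\err\le\alpha/2$ and rejects it if $\err\ge\alpha$.
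\end{restatable}

For constant $t$ such tests are known \cite{CM13,BCGG25a}. We need the sharp dependence on $t$, which has the same form as in discrete identity testing \cite{DGPP18}. The proof is in Appendix~\ref{app:test}.

\subsubsection{Approach for the mean}

The candidate is the soft-thresholded empirical mean of \cite{DJ94}. We set the threshold from the budget alone, so no sparsity parameter has to be estimated.

\subsubsection{Approach for the covariance}

Here two geometries conflict. The advice error is small in the original coordinates, whereas TV distance is a Frobenius norm after whitening by $\Sigma^{-1/2}$. An approximate whitening matrix $W$ costs only $\cO(d)$ samples; see \cite{KLSU19,BCGG25a} for related preconditioners. Applying $W$, however, destroys the $\ell_1$ structure. We therefore whiten the loss and leave the constraint alone:
\[
\text{minimize }\|W(A-S)W\|_F^2\quad\text{subject to }\|A-I\|_1\le\rho,
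\]
where $S$ is an empirical covariance.

To analyze this program, we split the error according to the small and large eigenspaces of $W^{-2}$. The difficult part is the cross block. It is a combination of $d^2$ matrices, each amplified by up to $\gamma^{-1/2}$. Once that factor is removed, their squared norms sum to $\cO(rd)$. A weighted form of Maurey's sampling argument turns this into the third term of $n^*$, with the correct logarithm.

\subsubsection{Lower bound}

The term $\nu(D)$ is forced even by perfect advice, because the learner must rule out small dense perturbations. The second term comes from a sparse packing. For the third, we shrink $k$ coordinates by a factor $\sqrt\kappa$. This adds at most $k$ to the $\ell_1$ error and preserves TV distances. It also scales their covariances with the other coordinates by $\sqrt\kappa$. For small $\kappa$, an $\ell_1$ error of about $k$ therefore hides $k(d-k)$ free parameters. Nearly deterministic coordinates cause a related obstruction for product distributions \cite{BCGG25b}.

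\paragraph{Outline of the paper}
Section~\ref{sec:prelim} collects standard tools. Sections~\ref{sec:mean} and~\ref{sec:cov} give the algorithms for the mean and the covariance, and Section~\ref{sec:lb} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
For matrices, $\|\cdot\|_q$ is entrywise, $\|\cdot\|_\op$ is the spectral norm, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. The letter $C$ denotes a sufficiently large absolute constant. Every batch of samples is fresh. We write $\phi_n(t)=\sqrt{t/n}+t/n$, and apply $\soft_\tau(x)=\mathrm{sign}(x)(|x|-\tau)_+$ entrywise. Real arithmetic and eigendecompositions are treated as exact. The only other computation is a convex quadratic program in Theorem~\ref{thm:cov}, whose running time depends polynomially on the bit length of its coefficients.

One checks that $\Phi(s,m)=\inf_{t\ge0}(st+me^{-t})$. Hence $\Phi$ is nondecreasing in each argument and $\Phi(cs,cm)=c\,\Phi(s,m)$. In particular, changing an argument by a constant factor changes $\Phi$ by at most a constant factor. Also $\Phi(s,m)\ge\min\{s,m\}$, and so
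\begin{equation}\label{eq:phi}
s\le m\ \text{ and }\ \Phi(s,m)\le b\quad\Longrightarrow\quad s\log(m/b)\le b.
\end{equation}
The lemmas in this section are standard. Appendix~\ref{app:basic} contains their proofs.

\subsection{Vector and matrix facts}

\begin{lemma}\label{lem:norms}
For $0<q<2$, inequality \eqref{eq:lq} holds, $r\le2^q\|E\|_q^q$, and $h\le\|E\|_q^q$.
\end{lemma}

\begin{lemma}\label{lem:soft}
For all vectors $x,z$ and all $\tau\ge0$,
$\ \|\soft_\tau(x+z)-x\|_2\le\frac{\eps}{200}+2\tau\sqrt{s_\eps(x)}+\|(|z|-\tau)_+\|_2$.
\end{lemma}

\subsection{Distance measures between distributions}

\begin{fact}[{\cite[Theorem 1.1 and Section 2]{DMR18}}]\label{fact:tv}
Let $A,\Sigma\succ0$, $x=\|A^{-1/2}\Sigma A^{-1/2}-I\|_F$ and $y=\|\Sigma^{-1/2}(\mu-a)\|_2$. Then
\[
\tfrac1{100}\min\{1,x\}\le\tv(N(\mu,A),N(\mu,\Sigma))\le\tfrac32x.
\]
Moreover $\tv(N(\mu,\Sigma),N(a,\Sigma))=\Pr(|N(0,1)|\le y/2)$, which lies between $\frac13\min\{1,y\}$ and $y/2$.
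\end{fact}

\begin{lemma}\label{lem:kl}
(a) If an event has probability at least $0.8$ under $\cP$ and at most $u\le1$ under $\cQ$, then $\kl(\cP,\cQ)\ge0.8\log(1/u)-0.51$.

(b) For every $x\in\R$, $\kl\big(N(0,1),\frac12N(x,1)+\frac12N(-x,1)\big)\le x^4/4$.
\end{lemma}

\subsection{Properties of Gaussians}

We use Gaussian concentration: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$ \cite[Theorem 5.6]{BLM13}. We also use that, for an $n\times d$ standard Gaussian matrix, all singular values lie within $\sqrt d+\sqrt{2t}$ of $\sqrt n$ with probability at least $1-2e^{-t}$ \cite[Corollary 5.35]{Ver10}.

\begin{lemma}\label{lem:wishart}
Let $\Xi=\frac1n\sum_{i=1}^ng_ig_i^\top-I$ for independent $g_i\sim N(0,I_d)$.
\begin{enumerate}
\item[(a)] For every fixed $Y\in\R^{d\times d}$ and $t\ge0$, $\Pr\big(|\langle\Xi,Y\rangle|>2\|Y\|_F\,\phi_n(t)\big)\le2e^{-t}$.
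\item[(b)] If $t\ge1$ and $n\ge C(d+t)$, then with probability at least $1-e^{-t}$ we have $\|\Xi\|_\op\le\frac12$ and $\|\Xi\|_F=\cO(\sqrt{(d^2+t)/n})$.
\end{enumerate}
\end{lemma}

\section{Identity covariance setting}\label{sec:mean}

We first describe the outer loop, which serves both settings of Lemma~\ref{lem:tester}. From now on $\alpha=\eps/3$.

\begin{definition}
A \emph{proposer} receives a budget $b$ with $2\nu(D)\le b\le D$, draws $\cO(b/\alpha^2)$ samples and returns a candidate. It \emph{succeeds} if the candidate has $\err\le\alpha/2$.
\end{definition}

Every budget satisfies $b\ge2\sqrt D+2\ge4$.

\begin{algorithm}[ht]
\caption{The \textsc{ProposeAndTest} algorithm.}
\begin{algorithmic}[1]
\For{$j=1,2,\ldots$}
\State Set $b_j=2^j\nu(D)$ and $t_j=2^jL$
\If{$b_j>D$}
\State \Return the empirical mean (or covariance) of $\lceil Cb_j/\alpha^2\rceil$ samples
\EndIf
\State Run the proposer with budget $b_j$
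\If{the test of Lemma~\ref{lem:tester} with parameters $\alpha,t_j$ accepts the candidate}
\State \Return the candidate
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loop}
\textsc{ProposeAndTest} always draws $\cO((D+L)/\eps^2)$ samples, and its output has $\err\le\alpha$ except with probability $\delta/6$. Suppose the proposer fails with probability at most $1/4$ for every budget $b\ge b^*$. Then the expected number of samples is $\cO((\nu(D)+b^*)/\eps^2)$. If it fails with probability at most $e^{-b}$ for these budgets, the same bound also holds except with probability $\delta/3$.
\end{lemma}

\begin{proof}
For a symmetric matrix $A$,
\begin{equation}\label{eq:swap}
x:=\|\Sigma^{-1/2}(A-\Sigma)\Sigma^{-1/2}\|_F\le\tfrac12\quad\Longrightarrow\quad A\succ0\ \text{ and }\ \err(A)\le2x.
\end{equation}
Indeed, if the matrix on the left has eigenvalues $\lambda_i$, then $\err(A)^2=\sum_i\lambda_i^2/(1+\lambda_i)^2$.

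Round $j$ returns an estimate with $\err>\alpha$ with probability at most $e^{-t_j}$. For a tested candidate this is Lemma~\ref{lem:tester}. For the empirical estimate we have $b_j\ge\max\{D,t_j\}$, so it follows from Gaussian concentration, or from Lemma~\ref{lem:wishart}(b) and \eqref{eq:swap}. The total is $\sum_je^{-t_j}\le1/(e^{2L}-1)\le\delta/6$.

Since $\sqrt{Dt_j}+t_j\le b_j$, the first $j$ rounds together draw $\cO(b_j/\alpha^2)$ samples. The last round has $b_j\le2\max\{D,\nu(D)\}=\cO(D+L)$.

Let $j^*$ be the first index with $b_{j^*}\ge b^*$, so that $b_{j^*}\le2(\nu(D)+b^*)$. Given that a round $j\ge j^*$ is reached, the algorithm continues past it with probability at most $1/4+e^{-2}<0.4$. The bound in expectation follows because $\sum_k2^k(0.4)^k$ converges. Under the stronger hypothesis, the algorithm continues past round $j^*$ with probability at most $2e^{-t_{j^*}}\le\delta/3$.
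\end{proof}

\thmmean*
\begin{proof}
Translate the samples so that $\wt\mu=0$. We run \textsc{ProposeAndTest} with the following proposer. Given $b$, it computes the mean $\bar x$ of $n=\lceil Cb/\alpha^2\rceil$ samples and returns $\soft_\tau(\bar x)$, where $\tau=\sqrt{2\log(d/b)/n}$.

\paragraph{Correctness.} By Lemma~\ref{lem:loop} and Fact~\ref{fact:tv}, the TV error is at most $\alpha/2$ except with probability $\delta/6$.

\paragraph{Sample complexity.}
Let $s=s_\eps(\mu)$ and $b\ge b^*:=\Phi(s,d)$. Write $\bar x=\mu+g/\sqrt n$ with $g\sim N(0,I)$, and put $u=\tau\sqrt n$. The standard normal density satisfies $\varphi(x+u)\le e^{-u^2/2}\varphi(x)$ for $x\ge0$. Hence $\E(|g_i|-u)_+^2\le e^{-u^2/2}=b/d$. By Gaussian concentration, $\|(|g|-u)_+\|_2\le\sqrt b+\sqrt{2b}$ except with probability $e^{-b}$. Also $\tau\sqrt s\le\sqrt{2b/n}$ by \eqref{eq:phi}. Lemma~\ref{lem:soft} now gives
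\[
\|\soft_\tau(\bar x)-\mu\|_2\le\eps/200+6\sqrt{b/n}\le\alpha/2.
\]
The theorem follows from Lemma~\ref{lem:loop}.
\end{proof}

\section{General covariance setting}\label{sec:cov}

We begin with three reductions, which are also used in \cite{BCGG25a}.
\begin{itemize}
\item Multiplying the samples by $\wt\Sigma^{-1/2}$ preserves TV distance. So we take $\wt\Sigma=I$ and $\Sigma=I+E$.
\item For independent samples $x,x'$, the vector $(x-x')/\sqrt2$ has law $N(0,\Sigma)$. So we may estimate $\Sigma$ from centered samples.
\item The mean $\wh\mu$ of $\cO((d+L)/\eps^2)\subseteq\cO(\nu(d^2)/\eps^2)$ samples satisfies $\|\Sigma^{-1/2}(\wh\mu-\mu)\|_2\le\eps$ except with probability $\delta/2$.
\end{itemize}
If in addition $\err(\wh\Sigma)\le\alpha$, then Fact~\ref{fact:tv} and the triangle inequality give
\begin{equation}\label{eq:final}
\tv(N(\mu,\Sigma),N(\wh\mu,\wh\Sigma))\le\eps/2+3\alpha/2=\eps.
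\end{equation}
It remains to design proposers for $D=d^2$. Their budgets satisfy $2d\le b\le d^2$.

\subsection{The adjustments}

The first adjustment is a change of loss. Given $b$, let $n=\lceil Cb/\alpha^2\rceil$, and let $S_0$ and $S$ be the empirical covariances of two independent batches of $n$ centered samples. Almost surely $S_0\succ0$. Define
\[
W=S_0^{-1/2},\qquad\wh\gamma=\lambda_{\min}(S_0),\qquad Z=W(S-\Sigma)W.
\]
Let $Q$ be the orthogonal projector onto the eigenvectors of $S_0$ with eigenvalue below $1/4$. Let $\wh r$ be its rank and $P=I-Q$. Both projectors commute with $W$, and
\[
\|WP\|_\op\le2,\qquad\|W\|_\op=\wh\gamma^{-1/2}.
\]
Call $S_0$ \emph{good} if $\Sigma/2\preceq S_0\preceq2\Sigma$. By Lemma~\ref{lem:wishart}(b), this holds except with probability $e^{-2b}$.

\begin{lemma}\label{lem:pilot}
Condition on a good $S_0$. Then $\wh\gamma\ge\gamma/2$ and $\wh r\le r$. Every symmetric $A$ with $\|W(A-\Sigma)W\|_F\le\alpha/8$ has $\err(A)\le\alpha/2$. Finally, for every fixed $Y\in\R^{d\times d}$ and $t\ge0$,
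\begin{equation}\label{eq:tail}
\Pr\big(|\langle Z,Y\rangle|>4\|Y\|_F\,\phi_n(t)\big)\le2e^{-t}.
\end{equation}
\end{lemma}

\begin{proof}
Each ordered eigenvalue of $S_0$ is at least half the corresponding eigenvalue of $\Sigma$, which gives the first claim. The matrix $R=W\Sigma^{1/2}$ satisfies $\|R\|_\op^2\le2$ and $\|R^{-1}\|_\op^2\le2$. The second claim follows from \eqref{eq:swap} and the identity $\Sigma^{-1/2}(A-\Sigma)\Sigma^{-1/2}=R^{-1}W(A-\Sigma)WR^{-\top}$. For the third, write $Z=R\,\Xi R^\top$ and apply Lemma~\ref{lem:wishart}(a) to $R^\top YR$.
\end{proof}

The second adjustment is a bound on $Z$ that is uniform over a linear image of an $\ell_1$ ball. Bellec \cite{Bel19} used Maurey's argument to bound the localized Gaussian width of a convex hull in terms of its number of vertices. We follow that idea, with weights chosen so that the sum of squared norms replaces the number of vertices.

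\begin{lemma}\label{lem:maurey}
Let $Z$ be a random matrix satisfying \eqref{eq:tail}, and let $1\le b\le n$. Each of the following holds except with probability $2e^{-2b}$.
\begin{enumerate}
\item[(a)] The orthogonal projection of $Z$ onto a fixed subspace of $\R^{d\times d}$ of dimension at most $b$ has Frobenius norm at most $50\sqrt{b/n}$.
\item[(b)] Fix finitely many matrices $V_i$ with $\|V_i\|_F\le1$. Suppose that $\sum_i\|V_i\|_F^2$ and the dimension of their span are both at most $m$. Fix $s\ge1$ with $\Phi(s,m)\le b$. Then, simultaneously for all coefficient vectors $x$, the matrix $Y=\sum_ix_iV_i$ satisfies
\[
|\langle Z,Y\rangle|\le50\sqrt{b/n}\,\big(\|Y\|_F+\|x\|_1/\sqrt s\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The unit sphere of the subspace has a $\frac12$-net of size at most $5^b$. Apply \eqref{eq:tail} with $t=4b$ to each point of the net. Except with probability $2\cdot5^be^{-4b}\le2e^{-2b}$, the projection has norm at most $2\cdot4\phi_n(4b)\le48\sqrt{b/n}$.

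(b) If $m\le b$, use (a). Otherwise $s<m$, so $c=\log(em/s)$ satisfies $c\ge1$ and $sc\le b$. Discard the zero matrices and put
\[
a_i=\|V_i\|_F^2\in(0,1],\qquad w_i=\frac1{a_i\sqrt s},\qquad c_i=c+\log\frac1{a_i}.
\]
We have $c_ia_i\le c$, because $a\mapsto a(c+\log(1/a))$ is increasing on $(0,1]$. We also have $c_i\sqrt{a_i}\le c+2/e\le2c$.

\emph{A union bound over a lattice.} For an integer vector $k$, let $Y_k=\sum_ik_iw_iV_i$ and $\ell(k)=\sum_ic_i|k_i|$. Then
\[
\sum_ke^{-\ell(k)}=\prod_i\Big(1+\frac{2e^{-c_i}}{1-e^{-c_i}}\Big)\le\exp\Big(4e^{-c}\sum_ia_i\Big)\le e^{4s/e}\le e^{2b}.
\]
Apply \eqref{eq:tail} to each $Y_k$ with $t=\ell(k)+4b$. Since $t\ge b$ and $n\ge b$, we have $\phi_n(t)\le2t/\sqrt{bn}$. So, except with probability $2e^{-2b}$,
\begin{equation}\label{eq:lattice}
|\langle Z,Y_k\rangle|\le\frac{8\,\|Y_k\|_F\,(\ell(k)+4b)}{\sqrt{bn}}\qquad\text{for all }k.
\end{equation}

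\emph{Random rounding.} Fix $Z$ satisfying \eqref{eq:lattice}, and fix $x\ne0$. By homogeneity assume $\|x\|_1=\sqrt s$. Independently for each $i$, round $x_i/w_i$ to one of its two neighboring integers $k_i$, so that $\E k_i=x_i/w_i$. Then
\[
\E Y_k=Y,\qquad\E|k_i|=|x_i|/w_i,\qquad\Var|k_i|=\Var k_i\le|x_i|/w_i.
\]
By independence,
\begin{align*}
\E\|Y_k\|_F^2&\le\|Y\|_F^2+\sum_i|x_i|w_ia_i=\|Y\|_F^2+1,\\
\E\,\ell(k)&=\sqrt s\sum_i|x_i|c_ia_i\le sc\le b,\\
\Var\ell(k)&\le\sqrt s\sum_i|x_i|c_i^2a_i\le4sc^2\le4b^2. \tag{since $s\ge1$}
\end{align*}
Thus $\E(\ell(k)+4b)^2\le29b^2$. Averaging \eqref{eq:lattice} and using Cauchy--Schwarz,
\[
|\langle Z,Y\rangle|\le\E|\langle Z,Y_k\rangle|\le8\sqrt{29}\,\sqrt{b/n}\,\sqrt{\|Y\|_F^2+1}\le50\sqrt{b/n}\,(\|Y\|_F+1).\qedhere
\]
\end{proof}

\subsection{Advice error in the entrywise \texorpdfstring{$\ell_1$}{L1} norm}

\begin{algorithm}[ht]
\caption{The \textsc{WhitenedProjection} proposer, with budget $b$.}
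\begin{algorithmic}[1]
\State Compute $S_0$, $S$, $W$, $\wh\gamma$ and $\wh r$
\State Let $s$ be the largest integer in $[1,d^2]$ with $\Phi(s,d^2)\le b$ and $\Phi(s/\wh\gamma,\wh rd)\le b$; if there is none, \Return $I$
\State \Return a symmetric $\wh A$ with $\|\wh A-I\|_1\le\alpha\sqrt s$ that minimizes $\|W(\wh A-S)W\|_F^2$ among such matrices, up to additive error $\alpha^2/256$
\end{algorithmic}
\end{algorithm}

The last line minimizes a convex quadratic over a cross-polytope, which the ellipsoid method does in polynomial time. No semidefinite constraint is needed, since the test rejects candidates that are not positive definite.

\begin{lemma}\label{lem:projection}
Let $s^*=\max\{1,\lceil\Delta^2/\alpha^2\rceil\}$ and $b^*=1+\Phi(s^*,d^2)+\Phi(2s^*/\gamma,rd)+r^2$. For every budget $b\ge b^*$, \textsc{WhitenedProjection} fails with probability at most $e^{-b}$.
\end{lemma}

\begin{proof}
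Condition on a good $S_0$. This fixes $W$, $P$, $Q$ and $s$. Since $\Phi(s^*,d^2)<b\le d^2$, we have $s^*<d^2$. By Lemma~\ref{lem:pilot}, $s^*$ satisfies both conditions in line 2. Hence $s\ge s^*$, and $\Sigma$ is feasible in line 3.

Put $M=\wh A-\Sigma$ and $H=WMW$. Then $\|M\|_1\le2\alpha\sqrt s$. Comparing the objective at $\wh A$ and at $\Sigma$ gives $\|H-Z\|_F^2\le\|Z\|_F^2+\alpha^2/256$, that is,
\begin{equation}\label{eq:basic}
\|H\|_F^2\le2\langle Z,H\rangle+\alpha^2/256.
\end{equation}
As $Z$ and $H$ are symmetric,
\[
\langle Z,H\rangle=\langle Z,PHP\rangle+2\langle Z,QHP\rangle+\langle Z,QHQ\rangle.
\]
We bound the three terms with Lemma~\ref{lem:maurey}. Write $\theta=50\sqrt{b/n}$, and note that each block has Frobenius norm at most $\|H\|_F$. If $\wh r=0$, only the first term is present.

\emph{Large eigenvalues.} We have $PHP=\sum_{i,j}4M_{ij}V_{ij}$, where $V_{ij}=\frac14PWe_ie_j^\top WP$ has norm at most $1$. Part (b) with parameters $s$ and $m=d^2$ gives
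\[
|\langle Z,PHP\rangle|\le\theta(\|H\|_F+8\alpha).
\]

\emph{The cross block.} We have $QHP=\sum_{i,j}2\wh\gamma^{-1/2}M_{ij}V'_{ij}$, where $V'_{ij}=\frac12\wh\gamma^{1/2}\,WQe_ie_j^\top WP$. These matrices satisfy
\[
\|V'_{ij}\|_F\le\|Qe_i\|_2\le1,\qquad\sum_{i,j}\|V'_{ij}\|_F^2\le d\sum_i\|Qe_i\|_2^2=\wh rd.
\]
They lie in the space $\{Y:QY=Y\}$, which has dimension $\wh rd$. Since $\wh r\ge1$, we have $\wh\gamma<1/4$ and so $s/\wh\gamma\ge1$. Part (b) with parameters $s/\wh\gamma$ and $m=\wh rd$ gives
\[
|\langle Z,QHP\rangle|\le\theta(\|H\|_F+4\alpha).
\]

\emph{Small eigenvalues.} The matrix $QHQ$ lies in a fixed space of dimension $\wh r^2\le b$. Part (a) gives $|\langle Z,QHQ\rangle|\le\theta\|H\|_F$.

Substituting in \eqref{eq:basic},
\[
\|H\|_F^2\le8\theta(\|H\|_F+4\alpha)+\alpha^2/256.
\]
For $C$ large, $8\theta\le\alpha/1000$, and this inequality forces $\|H\|_F\le\alpha/8$. Lemma~\ref{lem:pilot} then gives $\err(\wh A)\le\alpha/2$. Including the event that $S_0$ is not good, the failure probability is at most $7e^{-2b}\le e^{-b}$.
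\end{proof}

\thmcov*
\begin{proof}
Run \textsc{ProposeAndTest} with \textsc{WhitenedProjection}.

\paragraph{Correctness.} This follows from Lemma~\ref{lem:loop} and \eqref{eq:final}.

\paragraph{Sample complexity.} By Lemmas~\ref{lem:loop} and~\ref{lem:projection}, it suffices to show that $b^*=\cO(\eps^2n^*)$. Recall that $r\le2\Delta$ by Lemma~\ref{lem:norms}. If $\Delta\le\alpha$, then $r=0$ and $s^*=1$, so $b^*=2+2\log d=\cO(\nu(d^2))$. Otherwise $s^*\le18\Delta^2/\eps^2$, so the two $\Phi$ terms of $b^*$ are within constant factors of those in $\eps^2n^*$. Finally,
\[
r^2\le\min\{4\Delta^2,d^2\}\le4\Phi(\Delta^2/\eps^2,d^2).
\]
The failure probabilities for the mean, the covariance and the sample count add up to $\delta/2+\delta/6+\delta/3=\delta$.
\end{proof}

\subsection{Approximately sparse advice error}

For other measures of error we return to thresholding. We use the thresholded matrix only on a subspace where Frobenius error controls TV distance, and use the empirical covariance for the remaining parameters.

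\begin{algorithm}[ht]
\caption{The \textsc{ThresholdAndPatch} proposer, with budget $b$.}
\begin{algorithmic}[1]
\State Compute $S_0$, $S$, $W$ and $P$
\State Set $t_0=\log(d^2/b)$, $\tau=16\phi_n(t_0)$ and $T=I+\soft_\tau(S-I)$
\State Set $J=\{i:(S_0)_{ii}\le4\}$ and $\cV=\mathrm{range}(P)\cap\mathrm{span}\{e_i:i\in J\}$
\State Let $\Pi$ be the orthogonal projector onto $W^{-1}\cV$
\State \Return $\wh A=S+W^{-1}\Pi W(T-S)W\Pi W^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:patch}
For every budget $b\ge\Phi(s_\eps(E),d^2)+2(r+h)d$, \textsc{ThresholdAndPatch} fails with probability at most $1/4$.
\end{lemma}

\begin{proof}
Condition on a good $S_0$. Then $\Sigma_{ii}\le8$ for $i\in J$ and $\Sigma_{ii}>2$ for $i\notin J$. So $\cV$ has codimension at most $r+h$. By construction,
\[
W(\wh A-\Sigma)W=(Z-\Pi Z\Pi)+\Pi W(T-\Sigma)W\Pi.
\]
The first term is the orthogonal projection of $Z$ onto a fixed space of dimension $d^2-(\dim\cV)^2\le2(r+h)d\le b$. By Lemma~\ref{lem:maurey}(a), its norm is at most $50\sqrt{b/n}$ except with probability $2e^{-2b}$.

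For $v\in\cV$ we have $\|W^{-1}v\|_2\ge\|v\|_2/2$. Thus $W\Pi$ has range $\cV$ and spectral norm at most $2$. The second term therefore has Frobenius norm at most $4\|(T-\Sigma)_{J\times J}\|_F$.

For $i,j\in J$, put $\xi_{ij}=(|S_{ij}-\Sigma_{ij}|-\tau)_+$. Apply Lemma~\ref{lem:wishart}(a) to $Y=\Sigma^{1/2}e_ie_j^\top\Sigma^{1/2}$, whose norm is $\sqrt{\Sigma_{ii}\Sigma_{jj}}\le8$. Since $\phi_n$ is subadditive,
\[
\Pr\big(\xi_{ij}>16\phi_n(u)\big)\le2e^{-t_0-u}\qquad\text{for all }u\ge0.
\]
Integrating gives $\E\xi_{ij}^2=\cO(e^{-t_0}/n)$, and so $\E\|\xi\|_F^2=\cO(b/n)$. By Markov's inequality, $\|\xi\|_F=\cO(\sqrt{b/n})$ except with probability $1/8$.

Since $t_0\le\log d\le n$, we have $\tau\le32\sqrt{t_0/n}$. Hence $\tau\sqrt{s_\eps(E)}\le32\sqrt{b/n}$ by \eqref{eq:phi}. Apply Lemma~\ref{lem:soft} to $x=E_{J\times J}$, for which $s_\eps(x)\le s_\eps(E)$. For $C$ large, we obtain
\[
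\|W(\wh A-\Sigma)W\|_F\le\eps/50+\cO(\sqrt{b/n})\le\alpha/8.
\]
Lemma~\ref{lem:pilot} shows that the proposer succeeds. The failure probability is at most $1/8+3e^{-2b}\le1/4$.
\end{proof}

\thmsparse*
\begin{proof}
Run \textsc{ProposeAndTest} with \textsc{ThresholdAndPatch}. Correctness follows from Lemma~\ref{lem:loop} and \eqref{eq:final}. The first sample bound follows from Lemmas~\ref{lem:loop} and~\ref{lem:patch}. The second follows from the first by Lemma~\ref{lem:norms} and $r,h\le d$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

After an affine change of variables, $\wt\mu=0$ and $\wt\Sigma=I$. Put $\omega=600\eps$, and take $\eps_0$ small enough that $\omega\le1/2$. We apply Lemma~\ref{lem:kl}(a) to events of the form ``the learner stops within $n$ samples and its output is $\eps$-close to $\cP$''. Such an event depends only on the first $n$ samples and the learner's coins. The coins do not affect KL divergence.

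\subsection{Certifying perfect advice}

We use the classical mixture over random signs; see \cite{IS03,CM13}.

\begin{lemma}\label{lem:floor}
A learner as in Theorem~\ref{thm:lbmean} has cost $\Omega(\nu(d)/\eps^2)$ on $N(0,I)$. A learner as in Theorem~\ref{thm:lbcov} has cost $\Omega(\nu(d^2)/\eps^2)$ on $N(0,I)$.
\end{lemma}

\begin{proof}
Let $n$ be the cost on $\cP_0=N(0,I)$. Consider the event that the learner stops within $n$ samples with an output $\eps$-close to $\cP_0$. It has probability at least $0.8$ under $\cP_0$. It has probability at most $\delta$ under every $\cP$ in the class with $\tv(\cP,\cP_0)>2\eps$. So for any mixture $\cQ$ of the $n$-fold products of such $\cP$,
\begin{equation}\label{eq:floor}
\kl(\cP_0^n,\cQ)\ge0.8\log(1/\delta)-0.51\ge L/3.
\end{equation}

\emph{The mean.} Use the alternatives $\mu\in\{\pm\omega/\sqrt d\}^d$, which are far enough from $\cP_0$ by Fact~\ref{fact:tv}. For a single alternative the divergence is $n\omega^2/2$. For the uniform mixture, sufficiency of the sample mean and Lemma~\ref{lem:kl}(b) bound it by $n^2\omega^4/(4d)$. Now \eqref{eq:floor} gives $n=\Omega(L/\eps^2)$ and $n=\Omega(\sqrt{dL}/\eps^2)$.

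\emph{The covariance.} Let $k=\lfloor d/2\rfloor$ and $m=k(d-k)\ge d^2/5$. For $B\in\{\pm\omega/\sqrt m\}^{k\times(d-k)}$, let $\cP_B$ be the law of $(u,Bu+z)$, where $u$ and $z$ are independent standard Gaussian vectors. Its covariance has off-diagonal block $B$, so $\tv(\cP_B,\cP_0)\ge\omega/100>2\eps$. Since $\kl(\cP_0^n,\cP_B^n)=n\omega^2/2$, we get $n=\Omega(L/\eps^2)$.

Now let $\cQ$ be the uniform mixture over $B$. Write the data as a pair of matrices $(U,V)$ with one column per sample. The law of $U$ does not depend on $B$. Condition on $U$ and put $\lambda=\|U\|_\op$. For independent standard Gaussian matrices $G\in\R^{k\times(d-k)}$ and $G'\in\R^{k\times n}$, the matrix $V$ has the same conditional law as
\[
(\lambda B+G)\,U/\lambda+G'\,(I_n-U^\top U/\lambda^2)^{1/2}.
\]
Indeed, both have mean $BU$ and independent Gaussian rows with covariance $I_n$. This also holds for $B=0$. So $V$ can be simulated from $\lambda B+G$, whose entries are independent under the mixture. By data processing and Lemma~\ref{lem:kl}(b),
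\[
\kl(\cP_0^n,\cQ)\le\frac{\omega^4\,\E\|U\|_\op^4}{4m}=\cO\Big(\frac{\omega^4(n+d)^2}{d^2}\Big).
\]
Thus \eqref{eq:floor} gives $n+d=\Omega(d\sqrt L/\eps^2)$. For $\eps_0$ small, the term $d$ on the left can be absorbed.
\end{proof}

\subsection{Correcting imperfect advice}

We use a sparse Gilbert--Varshamov code and Fano's inequality, in a form that also covers small codes.

\begin{lemma}\label{lem:code}
For integers $1\le s\le m$, there are $K\ge2$ vectors in $\R^m$ with $\log K=\Omega(\Phi(s,m))$ and pairwise distances at least $\omega/2$, each having exactly $s$ nonzero entries, all of magnitude $\omega/\sqrt s$.
\end{lemma}

\begin{proof}
Take $s$ disjoint groups of $g=\lfloor m/s\rfloor$ coordinates, and choose one coordinate and one sign in each group. This gives $(2g)^s$ vectors. The number of them that differ from a given one in at most $s/4$ groups is at most
\[
\sum_{i\le s/4}\binom si(2g-1)^i\le2^{0.82s}g^{s/2},
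\]
where we used $2g-1\le g^2$. Greedy selection yields $K\ge2^{0.18s}g^{s/2}>1$ vectors, any two of which differ in more than $s/4$ groups. Each such group contributes at least $\omega^2/s$ to the squared distance.
\end{proof}

\begin{lemma}\label{lem:fano}
Let $K\ge2$, and let $\cP_1,\ldots,\cP_K$ have pairwise TV distances above $2\eps$. Suppose $\kl(\cP_i,\cP_0)\le\omega^2$ for all $i$ and some $\cP_0$. Then every learner for $\{\cP_1,\ldots,\cP_K\}$ has cost $\Omega(\log K/\eps^2)$ on some $\cP_i$.
\end{lemma}

\begin{proof}
Let $n$ be the largest cost and let $i$ be uniform. Consider the event that the learner stops within $n$ samples with an output $\eps$-close to $\cP_i$. It has probability at least $0.8$ if the samples come from $\cP_i$. It has probability at most $1/K$ if they come from $\cP_0$ independently of $i$. Lemma~\ref{lem:kl}(a) gives $n\omega^2\ge0.8\log K-0.51\ge(\log K)/20$.
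\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbmean}]
Lemma~\ref{lem:floor} gives the term $\nu(d)$. For $s\ge1$, use the vectors of Lemma~\ref{lem:code} with $m=d$ as means. Their pairwise TV distances are at least $\omega/6>2\eps$, and their KL divergence to $N(0,I)$ is $\omega^2/2$. Lemma~\ref{lem:fano} gives cost $\Omega(\Phi(s,d)/\eps^2)$, which proves the first claim.

These means have $\ell_q$ norm $\omega s^{1/p}$. For the second claim, take $s=\min\{d,\lfloor(\Delta/\omega)^p\rfloor\}$. If this is zero, then $\Phi((\Delta/\eps)^p,d)=\cO_q(\log(ed))$ is dominated by $\nu(d)$.
\end{proof}

The next lemma contains the shrinking construction.

\begin{lemma}\label{lem:shrink}
Let $1\le k\le d/2$ and $1\le s\le k(d-k)$ be integers, and let $\kappa\in(0,1]$. There is a finite family of centered Gaussians such that every learner for the family has cost $\Omega(\Phi(s,kd)/\eps^2)$ on some member. Every member has $\gamma\ge\kappa/2$, $r\le k$, and
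\[
\|E\|_q^q=k(1-\kappa)^q+2\kappa^{q/2}\omega^qs^{1-q/2}\qquad\text{for all }q\in(0,2).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:code} with $m=k(d-k)\ge kd/2$, and view its vectors as matrices $B\in\R^{k\times(d-k)}$. Define
\[
\Gamma_B=\begin{pmatrix}I_k&B\\B^\top&I_{d-k}\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}\sqrt\kappa\,I_k&0\\0&I_{d-k}\end{pmatrix},\qquad
\Sigma_B=\Lambda\Gamma_B\Lambda.
\]
The formula for $\|\Sigma_B-I\|_q^q$ can be read off from the entries. Since $\|B\|_\op\le\omega\le1/2$, the eigenvalues of $\Gamma_B$ lie in $[1/2,3/2]$. Hence $\Sigma_B\succeq(\kappa/2)I$. As $I_{d-k}$ is a principal submatrix of $\Sigma_B$, at most $k$ eigenvalues of $\Sigma_B$ are below $1$.

The invertible map $\Lambda$ preserves TV distance and KL divergence, so we may compute both with $\Gamma_B$. For $B\ne B'$,
\[
\|\Gamma_B^{-1/2}\Gamma_{B'}\Gamma_B^{-1/2}-I\|_F\ge\tfrac23\sqrt2\,\|B-B'\|_F\ge0.4\,\omega.
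\]
By Fact~\ref{fact:tv}, the pairwise TV distances are at least $\omega/250>2\eps$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, we also have $\kl(N(0,\Gamma_B),N(0,I))\le\frac12\|\Gamma_B-I\|_F^2=\omega^2$. Apply Lemma~\ref{lem:fano} with $\cP_0=N(0,\Lambda^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbcov}]
Each of $n^*$ and $n_q^*$ is a sum of three terms, and it suffices to prove the bound for each term separately. The first term is given by Lemma~\ref{lem:floor}, since $\Sigma=I$ meets all the constraints.

\emph{The second term.} Take $q=1$ for part (a). Apply Lemma~\ref{lem:shrink} with
\[
\kappa=1,\qquad k=\lfloor d/2\rfloor,\qquad s=\min\big\{k(d-k),\lfloor(2^{-1/q}\Delta/\omega)^p\rfloor\big\}.
\]
Every member has $\|E\|_q\le\Delta$ and $\gamma\ge1/2$, hence $r=0$. The cost is $\Omega_q(\Phi((\Delta/\eps)^p,d^2)/\eps^2)$. If the formula gives $s=0$, then $\Phi((\Delta/\eps)^p,d^2)=\cO_q(\log(ed))$ and the first term dominates.

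\emph{The third term in (a).} If $r_0<4$, this term is at most $3d/\eps^2$ and the first term dominates. Otherwise $\Delta\ge2$, and we take
\[
\kappa=2\gamma_0,\qquad k=\lfloor r_0/4\rfloor,\qquad s=\min\Big\{k(d-k),\Big\lfloor\frac{\Delta^2}{32\gamma_0\omega^2}\Big\rfloor\Big\}\ge1.
\]
Every member has $\gamma\ge\gamma_0$, $r\le r_0$ and $\|E\|_1\le k+2\omega\sqrt{2\gamma_0s}\le\Delta/2+\Delta/2$. Since $k\ge r_0/8$, the cost is $\Omega\big(\Phi(\Delta^2/(\gamma_0\eps^2),r_0d)/\eps^2\big)$.

\emph{The third term in (b).} If $\Delta^q<2$, the first term dominates. Otherwise take $k=\lfloor\frac12\min\{d,\Delta^q\}\rfloor$ and $s=k(d-k)$. For $\kappa$ small enough, $\|E\|_q^q\le k+1\le\Delta^q$. The cost is $\Omega(kd/\eps^2)$.
\end{proof}

\paragraph{Remark on known advice quality.}
Lemma~\ref{lem:shrink} applies to learners that are correct only on the hard family. So for $2\le\Delta\le d$, one needs $\Omega(\Delta d/\eps^2)$ samples even under the promise $\|E\|_1\le\Delta$. In particular, the bound $\wt\cO(\Delta^2/\eps^4+d/\eps^2)$ stated for known $\Delta$ in \cite[Section 4.2]{BCGG25a} requires a lower bound on the eigenvalues. The argument there obtains such a bound by preconditioning, but the entrywise $\ell_1$ error is not invariant under that step. The sample bound in their main covariance theorem is nevertheless true, since it follows from Theorem~\ref{thm:cov}. None of our proofs relies on their results.

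\appendix
\section{Additional results}

\subsection{Tolerant testing}\label{app:test}

\lemtester*
\begin{proof}
Draw two batches of $n=\lceil C(\sqrt{Dt}+t)/\alpha^2\rceil$ samples, and let $f$ be the error of the candidate. We define a statistic $X$ and accept if $X\le\alpha^2/2$.

For a covariance candidate $A$, reject at once unless $A\succ0$. Multiply the samples by $A^{-1/2}$, so that their covariance is $\Gamma=I+F$ with $\|F\|_F=f$ and $\|\Gamma\|_\op\le1+f$. The two empirical covariances are $S_i=\Gamma+\Gamma^{1/2}\Xi_i\Gamma^{1/2}$, where $\Xi_1,\Xi_2$ are independent and distributed as in Lemma~\ref{lem:wishart}. Let $X=\langle S_1-I,S_2-I\rangle$. Then
\[
X-f^2=\langle\Gamma^{1/2}F\Gamma^{1/2},\Xi_1+\Xi_2\rangle+\langle\Gamma\Xi_1\Gamma,\Xi_2\rangle.
\]
Put $\zeta=2\phi_n(t+2)$. Apply Lemma~\ref{lem:wishart}(a) three times, conditioning on $\Xi_1$ for the last term, and apply part (b) to $\Xi_1$. Except with probability $7e^{-t-2}\le e^{-t}$,
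\begin{equation}\label{eq:test}
|X-f^2|\le2\zeta f(1+f)+\zeta\|\Xi_1\|_F(1+f)^2\qquad\text{and}\qquad\|\Xi_1\|_F=\cO\big(\sqrt{(D+t)/n}\big).
\end{equation}

For a mean candidate $a$, write the batch means as $\bar x_i=\mu+\Xi_i$ with $\Xi_i\sim N(0,I/n)$, and let $X=\langle\bar x_1-a,\bar x_2-a\rangle$. Then $X-f^2=\langle\mu-a,\Xi_1+\Xi_2\rangle+\langle\Xi_1,\Xi_2\rangle$. Gaussian concentration gives \eqref{eq:test} with the same probability, even without the factors $1+f$.

In both cases, for $C$ large, $\zeta\le\alpha/20$ and $\zeta\|\Xi_1\|_F=\cO(\sqrt{t(D+t)}/n)\le\alpha^2/400$. With $u=\alpha(1+f)/20$, we obtain $|X-f^2|\le2fu+u^2$. If $f\le\alpha/2$, then $u\le\alpha/10$ and $X\le(f+u)^2<\alpha^2/2$. If $f\ge\alpha$, then $u\le f/10$ and $X\ge0.79f^2>\alpha^2/2$.
\end{proof}

\subsection{Basic results from Section~\ref{sec:prelim}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
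Remove the $s$ largest entries of $x$. Each remaining entry has magnitude at most $\|x\|_q(s+1)^{-1/q}$. So their squares sum to at most
\[
\|x\|_q^q\big(\|x\|_q(s+1)^{-1/q}\big)^{2-q}=\|x\|_q^2(s+1)^{-2/p}.
\]
Taking $s=\lfloor(200\|x\|_q/\eps)^p\rfloor$, or all entries if there are fewer, proves \eqref{eq:lq}.

Each diagonal entry counted by $h$ contributes more than $1$ to $\|E\|_q^q$. For $r$, write $E=\sum_k\lambda_ku_ku_k^\top$ with orthonormal $u_k$. By concavity and subadditivity of $y\mapsto y^{q/2}$,
\[
2^{-q}r\le\sum_k|\lambda_k|^q=\sum_i\sum_ku_{k,i}^2|\lambda_k|^q\le\sum_i\big((E^2)_{ii}\big)^{q/2}\le\sum_{i,j}|E_{ij}|^q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
Let $z'$ be $z$ clipped entrywise to $[-\tau,\tau]$. Then $\soft_\tau(x_i+z'_i)$ lies between $0$ and $x_i$, and within $2\tau$ of $x_i$. Its error is thus at most $\min\{|x_i|,2\tau\}$. Use the bound $2\tau$ on the $s_\eps(x)$ largest entries and $|x_i|$ on the others. Since $\soft_\tau$ is $1$-Lipschitz, replacing $z'$ by $z$ adds at most $\|z-z'\|_2=\|(|z|-\tau)_+\|_2$.
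\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
(a) Let $v\ge0.8$ be the probability under $\cP$. By data processing, $\kl(\cP,\cQ)$ is at least $v\log(1/u)$ minus the binary entropy of $v$. That entropy is at most $0.51$ nats.

(b) The divergence equals $x^2/2-\E\log\cosh(xg)$ for $g\sim N(0,1)$. Use $\log\cosh y\ge y^2/2-y^4/12$ and $\E g^4=3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wishart}]
(a) Symmetrizing $Y$ preserves $\langle\Xi,Y\rangle$ and does not increase $\|Y\|_F$. After diagonalizing, $\langle\Xi,Y\rangle=\sum_ja_j(z_j^2-1)$ for independent standard normal $z_j$, with $\|a\|_2\le\|Y\|_F/\sqrt n$ and $\|a\|_\infty\le\|Y\|_F/n$. For $|u|<1/2$ we have $\log\E e^{u(z_j^2-1)}\le u^2/(1-2|u|)$. So both tails are sub-gamma with variance factor $2\|a\|_2^2$ and scale $2\|a\|_\infty$. Each tail beyond $2\|a\|_2\sqrt t+2\|a\|_\infty t$ therefore has probability at most $e^{-t}$ \cite[Section 2.4]{BLM13}.

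(b) Let $G$ have rows $g_i^\top$, and let $\sigma_1,\ldots,\sigma_d$ be the singular values of $G/\sqrt n$. The eigenvalues of $\Xi$ are $\sigma_i^2-1$. For $C$ large, all $\sigma_i$ lie in $[0.8,1.2]$ except with probability $2e^{-t-2}$, and then $\|\Xi\|_\op\le1/2$.

Let $\psi(G)=(\sum_i(\sigma_i-1)^2)^{1/2}$. This is the Frobenius distance from $G/\sqrt n$ to the set of matrices with orthonormal columns, so $\psi$ is $n^{-1/2}$-Lipschitz. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$,
\[
\E\psi\le\big(\E\|\Xi\|_F^2\big)^{1/2}=\sqrt{d(d+1)/n}.
\]
By Gaussian concentration, $\psi\le(\sqrt{d(d+1)}+\sqrt{2(t+2)})/\sqrt n$ except with probability $e^{-t-2}$. On the first event $\|\Xi\|_F\le2.2\,\psi$, and the total failure probability is $3e^{-t-2}\le e^{-t}$.
\end{proof}

\end{document}
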